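# Tolerance sets for ε-optimality conditions in composed convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Hodrea and Wanka proved that their formula for the ε-subdifferential of $f+g\circ h$ holds for all $\varepsilon\ge0$ exactly when a closedness type regularity condition is satisfied. We ask for which $\varepsilon$ the formula holds at a given point when this condition fails. For problems on $\mathbb R^n$ built from real-valued continuous convex functions and convex constraints, these values form an interval, which contains its right endpoint if it is nonempty and bounded. Every such interval in $[0,\infty)$ occurs. If the feasible set of such a problem is bounded, two instances of the formula at one point already imply the regularity condition. For general convex lower semicontinuous data on separable normed spaces, the sets that occur are precisely the complements of the analytic subsets of $[0,\infty)$. Each of them occurs in $\mathbb R^3$ with an extended-real-valued objective, and in Hilbert space with a real-valued continuous one.

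**Key Words.** composed convex functions, ε-subdifferential, ε-optimality conditions, closedness type regularity conditions, lexicographic separation, analytic sets

## 1 Introduction

An approximate solution of an optimization problem consists of a point $x$ and a tolerance $\varepsilon$. To certify it by multipliers, one needs a rule that distributes the tolerance among the functions defining the problem. Rules of this kind go back to [9, 17]; see also [18]. For composed convex functions, Boţ, Hodrea and Wanka [6] studied the formula

$$
\partial_\varepsilon(f+g\circ h)(x)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2,\varepsilon_3\ge0\\ \varepsilon_1+\varepsilon_2+\varepsilon_3=\varepsilon}}\ \bigcup_{\lambda\in K^*\cap\,\partial_{\varepsilon_3}g(h(x))}\big(\partial_{\varepsilon_1}f(x)+\partial_{\varepsilon_2}(\lambda h)(x)\big). \tag{1}
$$

They showed that it holds for all feasible $x$ and all $\varepsilon\ge0$ if and only if a certain set built from epigraphs of conjugates is closed. This condition is called $(RC)$.

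Certifying one approximate solution uses only one instance of (1). So let $T(x)$ be the set of all $\varepsilon\ge 0$ for which (1) holds at $x$. *Which sets can $T(x)$ be?* Both sides of (1) grow with $\varepsilon$, so there is no evident way to pass from one tolerance to another.

The equivalence in [6] was extended to perturbation functions in [4]. Relaxed formulae, involving a closure or an enlarged tolerance, are studied in [2, 3, 7, 8]. For inequality systems, closedness conditions such as the one in [10] are compared with exact pointwise conditions in [13]. It is also known that the exact sum rule can fail at a point where all its versions with $\varepsilon>0$ hold, as the computation in [3, Example 3.6] shows. We know of no earlier description of the sets $T(x)$.

Section 2 collects the tools we need. Section 3 treats problems on $\mathbb R^n$ whose data are real-valued continuous convex functions plus constraints; this is hypothesis $(H)$, which involves no constraint qualification. Under $(H)$ we prove that the validity of (1) passes to convex combinations, in a sense made precise in Theorem 1. We deduce that $T(x)$ is an interval, and show that it is closed on the right (Theorem 2). If the feasible set is also bounded, $(RC)$ follows from (1) at a single point for $\varepsilon=0$ and for one $\varepsilon$ above an explicit, sharp bound (Theorem 3).

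Section 4 deals with special classes of data. For differentiable problems satisfying $(H)$ with a bounded feasible set, we compute $T(x)$ in terms of Bregman distances (Theorem 4). We then show that every interval allowed by Theorem 2 occurs (Theorem 5). For instance, (1) can hold at a point for $\varepsilon=1$ and for no other value. Finally, if either finite dimension or the finiteness assumption on the objective is dropped, the set where (1) fails can be any analytic subset of $[0,\infty)$ (Theorem 6).

## 2 Preliminary notions and results

Let $X$ and $Y$ be separated locally convex spaces, whose duals carry the weak\* topologies. Let $K\subseteq Y$ be a nonempty closed convex cone, with dual cone $K^*$ and induced order $\le_K$. We write $Y^\bullet=Y\cup\{\infty_Y\}$, where $\infty_Y$ is a greatest element.

A function on $Y$ is *$K$-increasing* if it is nondecreasing for $\le_K$. A map $h:X\to Y^\bullet$ is *$K$-convex* if it satisfies the convexity inequality for $\le_K$. For $\lambda\in K^*$, the function $\lambda h$ equals $\langle\lambda,h(\cdot)\rangle$ on $\operatorname{dom}h=h^{-1}(Y)$ and $+\infty$ elsewhere. If all these functions are lower semicontinuous, $h$ is *star $K$-lower semicontinuous*.

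We write $\delta_A$ for the indicator function of a set $A$, $\varphi^*$ for the conjugate of $\varphi$, and $|\cdot|$ for the Euclidean norm. When $\varphi(x)$ is finite,
$$p\in\partial_\varepsilon\varphi(x)\iff \varphi^*(p)+\varphi(x)-\langle p,x\rangle\le\varepsilon .$$

Throughout, **a pair $w=(p,\rho)\in X^*\times\mathbb R$ is identified with the affine function $w(x)=\langle p,x\rangle-\rho$**, and likewise on $Y$. Thus $\operatorname{epi}\varphi^*$ is the set of continuous affine minorants of $\varphi$. We use three classical facts.

**(F1)** Let $W\subseteq X^*\times\mathbb R$ be nonempty and convex, with $W+\{0\}\times\mathbb R_+\subseteq W$. If $\varphi=\sup_{w\in W}w$ is not identically $+\infty$, then $\operatorname{cl}W=\operatorname{epi}\varphi^*$. This is a form of the Fenchel–Moreau theorem.

**(F2)** If $\varphi,\psi$ are proper and convex, and $\varphi$ is finite and continuous at a point of $\operatorname{dom}\psi$, then $\operatorname{epi}(\varphi+\psi)^*=\operatorname{epi}\varphi^*+\operatorname{epi}\psi^*$ [18, Theorem 2.8.7].

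**(F3)** If $g:Y\to\mathbb R$ is convex, continuous and $K$-increasing, and $h:X\to Y$ is $K$-convex, then $(g\circ h)^*(p)=\min_{\lambda\in K^*}\{g^*(\lambda)+(\lambda h)^*(p)\}$ for all $p\in X^*$ [18, Theorem 2.8.10].

**Definition 1** Let $V$ be a finite-dimensional real vector space and $\xi_1,\dots,\xi_d$ a basis of its dual. The associated *lexicographic order* is defined by letting $u\prec v$ if $u\neq v$ and the first nonzero number among $\xi_1(v-u),\dots,\xi_d(v-u)$ is positive.

This order is total, and it is compatible with addition and with multiplication by positive scalars. Every nonempty compact set has a greatest and a least element, found by optimizing $\xi_1,\dots,\xi_d$ in turn. The following known separation theorem (see [14]) needs no closedness assumption.

**Lemma 1** *If $C\subseteq V$ is convex and $w\in V\setminus C$, there is a lexicographic order with $c\prec w$ for all $c\in C$.*

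**Proof.** We may assume that $w=0$ and $C\ne\emptyset$. Choose $\xi_1\ne0$ with $\xi_1\le0$ on $C$. Apply induction on the dimension to $C\cap\ker\xi_1$, and extend the resulting functionals to $V$. ∎

A subset of a Polish space $\Omega$ is *analytic* if it is a continuous image of a Borel subset of a Polish space. Equivalently, it is the projection of a $G_\delta$ subset of $\Omega\times\mathcal C$, where $\mathcal C\subseteq[0,1]$ is the Cantor set. Countable unions of analytic sets are analytic, and $[0,\infty)$ has analytic subsets that are not Borel [11, Section 14].

## 3 The general case

Our standing assumptions are those of [6]. The functions $f:X\to\overline{\mathbb R}$ and $g:Y\to\overline{\mathbb R}$ are proper, convex and lower semicontinuous, $g$ is $K$-increasing, and $g(\infty_Y)=+\infty$. The map $h:X\to Y^\bullet$ is $K$-convex and star $K$-lower semicontinuous. We put
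$$F=f+g\circ h,\qquad S=\operatorname{dom}F,\qquad D=\operatorname{epi}F^*,$$
and assume that $S\neq\emptyset$.

Since $g$ is $K$-increasing, every $a=(\lambda,\rho)\in\operatorname{epi}g^*$ has $\lambda\in K^*$. Write $a\circ h=\lambda h-\rho$, and set
$$U(g)=\bigcup_{a\in\operatorname{epi}g^*}\operatorname{epi}(a\circ h)^*=\bigcup_{\lambda\in\operatorname{dom}g^*}\big(\operatorname{epi}(\lambda h)^*+(0,g^*(\lambda))\big),\qquad C=\operatorname{epi}f^*+U(g).$$
The regularity condition of [6] is

$$(RC)\qquad C\ \text{is closed.}$$

The set $C$ is convex, because the inequalities $v(x)\le a(h(x))$, $x\in\operatorname{dom}h$, are linear in $(v,a)$. The pointwise supremum of $C$ is $F$. Hence $\operatorname{cl}C=D$ by (F1), as was shown in [5], and $(RC)$ means that $C=D$.

**Definition 2** The *tolerance set* of $x\in S$ is $T(x)=\{\varepsilon\ge0:\ (1)\text{ holds}\}$.

The next lemma isolates the computation behind [6, Theorems 2 and 3].

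**Lemma 2** *Let $x\in S$ and $\varepsilon\ge0$. Then $\varepsilon\in T(x)$ if and only if every $w\in D$ with $w(x)=F(x)-\varepsilon$ belongs to $C$. Equivalently,*
$$[0,\infty)\setminus T(x)=\{F(x)-w(x):\ w\in D\setminus C\}. \tag{2}$$
*In particular, $(RC)$ holds if and only if $T(x)=[0,\infty)$.*

**Proof.** Given $p\in X^*$, put $\rho=\langle p,x\rangle-F(x)+\varepsilon$ and $w=(p,\rho)$, so that $w(x)=F(x)-\varepsilon$. Then $p$ belongs to the left side of (1) if and only if $w\in D$.

It belongs to the right side if and only if there are $\lambda\in K^*$ and $p_1+p_2=p$ such that the three nonnegative terms
$$f^*(p_1)+f(x)-\langle p_1,x\rangle,\quad(\lambda h)^*(p_2)+(\lambda h)(x)-\langle p_2,x\rangle,\quad g^*(\lambda)+g(h(x))-\langle\lambda,h(x)\rangle \tag{3}$$
have sum at most $\varepsilon$. This inequality reads $f^*(p_1)+(\lambda h)^*(p_2)+g^*(\lambda)\le\rho$. So $p$ belongs to the right side if and only if $w\in C$. Since $C\subseteq D$, the assertions follow. ∎

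The theorems of this section concern the following class of problems.

> $(H)$  $X=\mathbb R^n$, $f=f_0+\delta_A$ and $g=g_0+\delta_B$. Here $f_0:\mathbb R^n\to\mathbb R$ is convex, and $g_0:Y\to\mathbb R$ is convex, continuous and $K$-increasing. The sets $A$ and $B$ are closed and convex, with $B-K\subseteq B$. Finally, $\operatorname{dom}h=\mathbb R^n$ or $g_0=0$.

The space $Y$ remains arbitrary. With $g_0=0$ and $B=-K$, the hypothesis covers the minimization of any real-valued convex function subject to $x\in A$ and $h(x)\le_K0$. This includes semidefinite and semi-infinite constraints.

Under $(H)$, put $F_0=f_0$ if $g_0=0$, and $F_0=f_0+g_0\circ h$ otherwise. Then $F_0$ is real-valued and convex, and $F=F_0+\delta_S$ with $S=A\cap h^{-1}(B)$. Define
$$E=\operatorname{epi}F_0^*,\qquad M=\operatorname{epi}\delta_A^*+U(\delta_B),\qquad N=\operatorname{epi}\delta_S^*.$$
Thus $N$ consists of all affine functions that are nonpositive on $S$, and $M$ consists of those for which this can be certified by a multiplier.

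**Lemma 3** *Assume $(H)$. Then $S$ is closed, $M$ is a convex cone with $0\in M$ and $\operatorname{cl}M=N$, and*
$$C=E+M,\qquad D=E+N. \tag{4}$$
*For $x\in S$ and $r\le F(x)$, the set $E(x,r)=\{e\in E: e(x)\ge r\}$ is nonempty and compact.*

**Proof.** The set $M$ is the set $C$ belonging to the data $(\delta_A,\delta_B,h)$. Hence it is convex, its closure is $N$, and its supremum $\delta_S$ is lower semicontinuous. It clearly contains $0$ and is invariant under positive scaling.

By (F2), $D=E+N$ and $\operatorname{epi}f^*=\operatorname{epi}f_0^*+\operatorname{epi}\delta_A^*$. This proves (4) if $g_0=0$. Suppose instead that $\operatorname{dom}h=\mathbb R^n$. By (F2), $\operatorname{epi}g^*=\operatorname{epi}g_0^*+\operatorname{epi}\delta_B^*$. For $a_0\in\operatorname{epi}g_0^*$ and $a_1\in\operatorname{epi}\delta_B^*$, the functions $a_0\circ h$ and $a_1\circ h$ are real-valued and convex on $\mathbb R^n$. Applying (F2) to them gives $U(g)=U(g_0)+U(\delta_B)$. By (F3) and (F2), $\operatorname{epi}f_0^*+U(g_0)=E$, and (4) follows.

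The set $E(x,r)$ is closed, and it is nonempty because $\partial F_0(x)\ne\emptyset$. If $e\in E(x,r)$ has slope $p$, then $r\le e(x)\le F_0(x)$ and $|p|\le\max_{|v|\le1}F_0(x+v)-r$. So the set is bounded. ∎

We shall use the following observation three times. Suppose that $w=e+m\notin C$, where $e\in E$ and $m\in N$. Let $\prec$ be an order that separates $w$ from $C$ as in Lemma 1. Since $E\subseteq C$, and $e+m'/t\in C$ for $m'\in M$ and $t>0$, we have
$$e'\prec w\quad(e'\in E),\qquad\qquad m'\prec tm\quad(m'\in M,\ t>0). \tag{5}$$
In particular, $0\prec m$.

The next lemma is the main step. It shows that one instance of (1) gives information on smaller tolerances when $m$ is inactive at $x$, and on larger tolerances when $m$ is active at $x$.

**Lemma 4** *Assume $(H)$. Let $x\in S$, $\varepsilon\in T(x)$ and $r=F(x)-\varepsilon$. Let $w=e+m$ with $e\in E$ and $m\in N$. Then $w\in C$ in each of the following cases:*

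*(a) $m(x)<0$ and $w(x)\ge r$;*

*(b) $m(x)=0$ and $w(x)\le r$.*

**Proof.** (a) Choose $t\ge1$ with $(e+tm)(x)=r$. Then $e+tm\in D$, so $e+tm\in C$ by Lemma 2. Also $e\in C$, and $w$ lies on the segment joining these two points.

(b) Suppose that $w\notin C$, and take a separating order. Let $\bar e$ be the greatest element of $E(x,r)$. Since $e(x)\le r\le\bar e(x)$, some convex combination $\tilde e$ of $e$ and $\bar e$ satisfies $\tilde e(x)=r$. By (5), both $e+m$ and $\bar e+m$ are greater than $\bar e$. Therefore
$$\bar e\prec\tilde e+m .$$

The function $\tilde e+2m$ belongs to $D$ and takes the value $r$ at $x$. By Lemma 2 and (4), we can write $\tilde e+2m=e'+m'$ with $e'\in E$ and $m'\in M$. Since $m'(x)\le0$, we have $e'\in E(x,r)$, so $e'\preceq\bar e$. Moreover, $m'\prec m$ by (5). Thus
$$\tilde e+2m=e'+m'\prec\bar e+m\prec\tilde e+2m,$$
which is impossible. ∎

Represent the instance $(x,\varepsilon)$ of (1) by the point $(x,F(x)-\varepsilon)$, which lies on or below the graph of $F$. In these coordinates, validity has the following convexity property.

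**Theorem 1** *Assume $(H)$. Let $x_0,x_1$ lie in the relative interior of the same face of $S$, for instance in $\operatorname{ri}S$. Let $\varepsilon_0\in T(x_0)$, $\varepsilon_1\in T(x_1)$ and $\theta\in[0,1]$. If $\varepsilon\ge0$ and*
$$(x,F(x)-\varepsilon)=(1-\theta)\,(x_0,F(x_0)-\varepsilon_0)+\theta\,(x_1,F(x_1)-\varepsilon_1),$$
*then $\varepsilon\in T(x)$.*

**Proof.** Let $w\in D$ satisfy $w(x)=F(x)-\varepsilon$, and write $w=e+m$ with $e\in E$ and $m\in N$. Put $d_i=w(x_i)-F(x_i)+\varepsilon_i$. Since $w$ is affine, $(1-\theta)d_0+\theta d_1=0$. Hence at least one $d_i$ is nonnegative and at least one is nonpositive.

An affine function that is nonpositive on a convex set and vanishes at a relative interior point vanishes on the whole set. So $m$ is either negative at both $x_0$ and $x_1$, or zero at both. In the first case, apply Lemma 4(a) at a point $x_i$ with $d_i\ge0$. In the second, apply Lemma 4(b) at a point $x_i$ with $d_i\le0$. Either way $w\in C$, and Lemma 2 gives the conclusion. ∎

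We can now describe the tolerance set of a single point. Theorem 5 will show that no further restriction exists. In particular, the left endpoint may be missing.

**Theorem 2** *Assume $(H)$ and let $x\in S$. Then $T(x)$ is empty or has one of the forms*
$$[\alpha,\beta],\qquad(\alpha,\beta],\qquad[\alpha,\infty),\qquad(\alpha,\infty),\qquad\text{where }0\le\alpha\le\beta<\infty. \tag{6}$$

**Proof.** Every point of $S$ lies in the relative interior of a face [16, Theorem 18.2]. Theorem 1 with $x_0=x_1=x$ therefore shows that $T(x)$ is an interval.

Suppose that $T(x)$ is nonempty and bounded, and that $\beta=\sup T(x)\notin T(x)$. Then $(\alpha,\beta)\subseteq T(x)$ for some $\alpha<\beta$. Put $r=F(x)-\beta$. By Lemma 2 there is $w\in D\setminus C$ with $w(x)=r$. Fix an order separating $w$ from $C$.

The set
$$\{m\in N:\ w-m\in E\}=N\cap\big(w-E(x,r)\big)$$
is nonempty and compact. Let $m$ be its least element, and put $e=w-m$. If $m(x)=0$, then Lemma 4(b), applied with any element of $T(x)$, would give $w\in C$. Hence $m(x)<0$.

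For small $s\in(0,1)$, the function $w-sm=e+(1-s)m$ belongs to $D$, and
$$F(x)-(w-sm)(x)=\beta+s\,m(x)\in(\alpha,\beta).$$
By Lemma 2, $w-sm=e_s+m_s$ with $e_s\in E$ and $m_s\in M$. Evaluating at $x$ shows that $e_s\in E(x,r)$. By (5), $e_s\prec w$, that is, $-sm\prec m_s$. Using (5) once more, we get
$$-m\prec m_s\prec\tfrac12m .$$
Let $j$ be the first index with $\xi_j(m)\neq0$, so that $\xi_j(m)>0$. The last two inequalities force, successively,
$$\xi_1(m_s)=\dots=\xi_{j-1}(m_s)=0,\qquad\xi_j(m_s)\le\tfrac12\xi_j(m). \tag{7}$$

By compactness, $e_s$ converges to some $e'\in E$ along a sequence $s\downarrow0$. Along this sequence $m_s$ converges to $m'=w-e'\in N$. The relations (7) pass to the limit and give $m'\prec m$. This contradicts the choice of $m$. ∎

Under $(H)$, therefore, $(RC)$ holds as soon as one tolerance set contains $0$ and is unbounded. When $S$ is bounded, two tolerances are enough. In that case define
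$$\Delta(x)=\sup\{F_0(x)-F_0(z)-\langle u,x-z\rangle:\ z\in S,\ u\in\partial F_0(z)\}.$$
We have $0\le\Delta(x)\le2\kappa\operatorname{diam}S$, where $\kappa$ is a Lipschitz constant of $F_0$ on a neighbourhood of $S$.

**Theorem 3** *Assume $(H)$ and let $S$ be bounded. Fix any $x\in S$ and any $\bar\varepsilon>\Delta(x)$. Then $(RC)$ holds if and only if (1) holds at $x$ for $\varepsilon=0$ and for $\varepsilon=\bar\varepsilon$.*

**Proof.** Necessity follows from Lemma 2. For sufficiency, suppose that $0,\bar\varepsilon\in T(x)$ and that $w=e+m\notin C$, with $e\in E$ and $m\in N$. Since $w(x)\le F(x)$, Lemma 4(b) with tolerance $0$ excludes $m(x)=0$. Thus $m(x)<0$.

Take a separating order, and write its first functional as $\xi_1(p,\rho)=\langle p,z\rangle-\tau\rho$, where $(z,\tau)\neq0$. Letting $t\downarrow0$ in (5) shows that $\xi_1\le0$ on $M$, and hence on $N$. Since $(0,1)\in N$, we have $\tau\ge0$. Since $S$ is bounded, $N$ contains a pair $(z,\rho)$, so $\tau=0$ would force $z=0$. We may therefore normalize $\tau=1$. Then $\xi_1$ is evaluation at $z$. Every affine function that is nonpositive on $S$ is thus nonpositive at $z$, which gives $z\in S$.

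The maximizers of $\xi_1$ on $E$ are the functions $F_0(z)+\langle u,\cdot-z\rangle$ with $u\in\partial F_0(z)$. They form a nonempty compact set, and its greatest element $\bar e$ is the greatest element of all of $E$. Moreover,
$$\bar e(x)\ge F(x)-\Delta(x)>F(x)-\bar\varepsilon .$$
Choose $t>0$ with $(\bar e+tm)(x)=F(x)-\bar\varepsilon$. Then $\bar e+tm\in C$ by Lemma 2. But (5) gives $e'+m'\prec\bar e+tm$ for all $e'\in E$ and $m'\in M$, which contradicts (4). ∎

To express these results as optimality conditions, consider for $p\in X^*$ the problem
$$(P_p)\qquad\inf_{x\in X}\{f(x)+(g\circ h)(x)-\langle p,x\rangle\}.$$
A point $x\in S$ is ε-optimal for $(P_p)$ if and only if $p\in\partial_\varepsilon F(x)$. The ε-optimality conditions of [6, Theorem 4], applied to $(P_p)$, ask for $\lambda\in K^*$ and $p_1+p_2=p$ such that the terms in (3) have sum at most $\varepsilon$. They are always sufficient. They are necessary at $x$ for every $p$ precisely when $\varepsilon\in T(x)$.

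**Remark 1** Under $(H)$, necessity in this sense for two tolerances at $x$ implies necessity for all tolerances between them. If $S$ is bounded and the two tolerances are those of Theorem 3, it implies necessity at every feasible point and for every tolerance.

**Remark 2** Suppose that $X=\mathbb R^n$ and $g=\delta_B$. Then Theorem 2 holds for an arbitrary $f$ at each $x\in S\cap\operatorname{int}\operatorname{dom}f$. Indeed, take $E=\operatorname{epi}f^*$, $M=U(\delta_B)$ and $N=\operatorname{cl}M=\operatorname{epi}\delta_{h^{-1}(B)}^*$. Continuity of $f$ at $x$ gives (4) and makes the sets $E(x,r)$ nonempty and compact. The arguments at the single point $x$ use nothing else.

## 4 Special cases

### 4.1 The case of a differentiable objective

When $F_0$ is differentiable, let $e_z=F_0(z)+\langle\nabla F_0(z),\cdot-z\rangle$ be its tangent at $z$. The corresponding Bregman distance is $b(x,z)=F_0(x)-e_z(x)$. Let
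$$Z=\{z\in S:\ 0\notin T(z)\}$$
be the set of points where the exact subdifferential formula fails.

**Theorem 4** *Assume $(H)$, and let $S$ be bounded and $F_0$ differentiable. For every $x\in S$,*
$$[0,\infty)\setminus T(x)=\{b(x,z)-m(x):\ z\in S,\ m\in N\setminus M,\ m(z)=0\}. \tag{8}$$
*If $x\in\operatorname{int}S$, then (1) holds if and only if $\varepsilon\le\inf_{z\in Z}b(x,z)$, where $\inf\emptyset=+\infty$.*

**Proof.** Since $S$ is compact, $F^*$ is finite and continuous, and the supremum defining it is attained. The convex set $C$ is dense in $D$, so it contains $\operatorname{int}D=\{(p,\rho):\rho>F^*(p)\}$ [16, Theorem 6.3]. Consequently, every $w\in D\setminus C$ satisfies $w(z)=F(z)$ for some $z\in S$.

Now let $w\in D$ and $z\in S$ satisfy $w(z)=F(z)$. In any decomposition $w=e+m$ with $e\in E$ and $m\in N$, we must have $e(z)=F_0(z)$ and $m(z)=0$. Differentiability gives $e=e_z$. Thus $w\in C$ if and only if $w-e_z\in M$. It follows that
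$$D\setminus C=\{e_z+m:\ z\in S,\ m\in N\setminus M,\ m(z)=0\},$$
and (2) yields (8). The same argument shows that a point $z\in S$ belongs to $Z$ if and only if some $m\in N\setminus M$ vanishes at $z$.

If $x\in\operatorname{int}S$, every nonzero $m\in N$ has $m(x)<0$. The set $N\setminus M$ is invariant under positive scaling and does not contain $0$. So the right side of (8) equals $\bigcup_{z\in Z}(b(x,z),\infty)$. ∎

**Example 1** Minimize $x^2/2$ on $\mathbb R$ subject to $-x\le0$ and $\max\{x-1,0\}^2\le0$. Here $S=[0,1]$. The nonzero elements of $N$ that vanish somewhere on $S$ are $-tx$ and $t(x-1)$, with $t>0$. The former belong to $M$. The latter do not: the inequality
$$t(x-1)\le-\lambda_1x+\lambda_2\max\{x-1,0\}^2,\qquad\lambda_1,\lambda_2\ge0,$$
forces $\lambda_1=0$ at $x=1$, and then fails just to the right of $1$. By (8),
$$T(x)=\big[0,\tfrac12(1-x)^2\big]\quad(0\le x<1),\qquad T(1)=(0,\infty).$$

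Since $\Delta(0)=\frac12$, the strict inequality in Theorem 3 cannot be relaxed. The point $x=1$ shows that the test at $\varepsilon=0$ cannot be omitted. Taking $x_0=0$, $x_1=1$, $\theta=\frac12$ and $\varepsilon_1$ large shows that the assumption on faces in Theorem 1 cannot be dropped.

### 4.2 The ordinary convex optimization problem

Let $X=\mathbb R^n$, $Y=\mathbb R$, $K=\mathbb R_+$ and $g=\delta_{-\mathbb R_+}$, and let $f,h:\mathbb R^n\to\mathbb R$ be convex. The resulting problem
$$\inf\{f(x):\ h(x)\le0\}$$
satisfies $(H)$, and $M=\bigcup_{\lambda\ge0}\operatorname{epi}(\lambda h)^*$. We show that this class already produces all the intervals in Theorem 2. The following lemma is in the spirit of Klee's representation of convex $F_\sigma$ sets as projections of closed convex sets [12].

**Lemma 5** *Let $S\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $N=\operatorname{epi}\delta_S^*$. Let $M'$ be a σ-compact convex cone with $\{0\}\cup\operatorname{int}N\subseteq M'\subseteq N$. Then there is a convex function $h:\mathbb R^n\to\mathbb R$ with $\{h\le0\}=S$ and $M=M'$.*

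**Proof.** Write $M'=\bigcup_kW_k$ with $W_k$ compact. Choose $c_k>0$ so that $c_kW_k$ lies in the ball of radius $1/k$ about the origin. Then $W=\{0\}\cup\bigcup_kc_kW_k$ is compact, and so is $\operatorname{conv}W$.

Put $h=\max_{v\in W}v$. By (F1), $\operatorname{epi}h^*=\operatorname{conv}W+\{0\}\times\mathbb R_+$. This set contains $W$, and it lies in $M'$ because $(0,1)\in\operatorname{int}N$. Since $\operatorname{epi}(\lambda h)^*=\lambda\operatorname{epi}h^*$ for $\lambda>0$ and $\operatorname{epi}(0h)^*=\{0\}\times\mathbb R_+$, we obtain $M=M'$.

Finally, $h(x)\le0$ if and only if all elements of $M'$ are nonpositive at $x$. As $M'$ is dense in $N$, this means that $x\in S$. ∎

**Theorem 5** *Let $I$ be empty or one of the intervals in (6). There are a convex quadratic form $f$ on $\mathbb R^3$ and a convex function $h:\mathbb R^3\to\mathbb R$ such that $\{h\le0\}$ is compact, contains $0$, and $T(0)=I$.*

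**Proof.** We treat the empty set as $(0,0]$. Put $\gamma=\beta$ if $I$ is bounded and $\gamma=0$ otherwise. Let
$$S=\Big\{x\in\mathbb R^3:\sqrt{x_1^2+x_2^2}\le x_3,\ |x|\le\sqrt2\Big\},\qquad f(x)=\alpha x_1^2+\frac\gamma2(x_3-x_1)^2 .$$
The cone $N$ contains the functions
$$m_\omega(x)=x_1\cos\omega+x_2\sin\omega-x_3,\qquad m_*(x)=x_3-\sqrt2 .$$
On $S$, the function $m_\omega$ vanishes exactly on the segment from $0$ to $z_\omega=(\cos\omega,\sin\omega,1)$. The function $m_*$ vanishes only at $z_*=(0,0,\sqrt2)$.

Each of these functions spans an extreme ray of $N$. Indeed, if $m_\omega=m'+m''$ with $m',m''\in N$, then both summands vanish at $z_\omega/2$. The boundary of $S$ is smooth there, so both are nonnegative multiples of $m_\omega$. The same argument applies to $m_*$ at $z_*$.

We have $f(z_*)=\gamma$ and
$$\alpha-f(z_\omega)=(1-\cos\omega)\Big(\alpha(1+\cos\omega)-\frac\gamma2(1-\cos\omega)\Big).$$
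If $\alpha>0$, there is therefore $\omega_0\in(0,1)$ such that $f(z_\omega)<\alpha$ for $0<\omega<\omega_0$. Also $f(z_\omega)\to f(z_0)=\alpha$ as $\omega\to0$. Set
$$\Theta=\begin{cases}\{0\},&\alpha\notin I,\\ (0,\omega_0),&0<\alpha\in I,\\ \emptyset,&0=\alpha\in I.\end{cases}$$

Form $M'$ by removing from $N$ all $tm_\omega$ with $t>0$ and $\omega\in\Theta$. If $I$ is bounded, remove also all $tm_*$ with $t>0$. Only extreme rays have been removed, so $M'$ is a convex cone containing $\{0\}\cup\operatorname{int}N$. The removed set is a union of at most two locally closed sets, so $M'$ is σ-compact. Take $h$ from Lemma 5.

We apply (8) at $x=0$, where $b(0,z)=f(z)$. Since $m_\omega(0)=0$, the rays spanned by the $m_\omega$ contribute $\bigcup_{\omega\in\Theta}[0,f(z_\omega)]$. This set is $[0,\alpha]$ if $\alpha\notin I$, and $[0,\alpha)$ otherwise. The ray spanned by $m_*$, if it was removed, contributes $\{\beta+t\sqrt2:t>0\}=(\beta,\infty)$. Hence $T(0)=I$. ∎

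### 4.3 Composition with a linear operator

We now leave the class $(H)$. The interval property is then lost, even when $h$ is a continuous linear operator and $g$ is the indicator function of a cone. In (iii) below, only the assumption on $f$ in $(H)$ is dropped. In (iv), only finite dimension is dropped.

The constructions use Asplund's convex function associated with a set [1]. Related constructions of convex functions with irregular subdifferential domains can be found in [15].

**Theorem 6** *For a set $T\subseteq[0,\infty)$ the following are equivalent.*

*(i) The set $[0,\infty)\setminus T$ is analytic.*

*(ii) $T=T(x)$ for some separable normed spaces $X,Y$, some data satisfying the standing assumptions, and some $x\in S$.*

*(iii) $T=T(0)$ for a problem on $\mathbb R^3$ with a proper convex lower semicontinuous objective and one linear inequality constraint.*

*(iv) $T=T(0)$ for a problem on a separable Hilbert space with a real-valued continuous convex objective and a constraint $h(x)=0$, where $h$ is a bounded linear operator into $\ell^2$.*

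**Proof.** Clearly each of (iii) and (iv) implies (ii).

*(ii) ⇒ (i).* Consider the triples $(e,a,v)$ with $e\in\operatorname{epi}f^*$, $a\in\operatorname{epi}g^*$, $v\in X^*\times\mathbb R$ and $v\le a\circ h$. They form a weak\* closed set, which is σ-compact by the Banach–Alaoglu theorem. Its image under $(e,a,v)\mapsto e+v$ is $C$, so $C$ is σ-compact.

Each closed ball of $X^*\times\mathbb R$ is weak\* compact and metrizable, and it meets $D\setminus C$ in a Borel set. The map $w\mapsto F(x)-w(x)$ is continuous. By (2), the complement of $T(x)$ is a countable union of analytic sets, hence analytic.

*A construction common to the remaining implications.* Let $\Sigma=[0,\infty)\setminus T$ be analytic. Write $\Sigma\setminus\{0\}$ as the projection of a $G_\delta$ subset of $(0,\infty)\times\mathcal C$. The map
$$(\varepsilon,\omega)\mapsto\sqrt{2\varepsilon}\,(\cos\omega,\sin\omega)$$
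is a homeomorphism of $(0,\infty)\times\mathcal C$ onto a locally closed, nowhere dense subset of $\mathbb R^2$. Take the image of that $G_\delta$ set, and add the origin if $0\in\Sigma$. This gives a nowhere dense $G_\delta$ set $\Gamma\subseteq\mathbb R^2$ with
$$\Sigma=\{\tfrac12|p|^2:\ p\in\Gamma\}. \tag{9}$$

Write the dense set $\mathbb R^2\setminus\Gamma$ as an increasing union of nonempty compact sets $Q_k$, $k\ge1$. For $y\in\mathbb R^2$ put $d_k(y)=\frac12\operatorname{dist}(y,Q_k)^2$ and
$$\varphi_k(y)=\max_{q\in Q_k}\big\{\langle q,y\rangle-\tfrac12|q|^2\big\}=\tfrac12|y|^2-d_k(y).$$
The functions $\varphi_k$ are convex and continuous, and they increase to $\frac12|\cdot|^2$. If $p\in\Gamma$, then $d_k(p)>0$ for all $k$.

Among the pairs $(p,\rho)$ with $\rho\ge\frac12|p|^2$, call *exceptional* those with $p\in\Gamma$ and $\rho=\frac12|p|^2$. We claim that every other such pair satisfies
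$$\langle p,\cdot\rangle-\rho\le\varphi_k\quad\text{for some }k. \tag{10}$$
This is immediate if $p\notin\Gamma$. If $\rho>\frac12|p|^2$, density allows us to write $p$ as a convex combination of three points $q_i\notin\Gamma$ so close to $p$ that $\frac12|q_i|^2\le\rho$. These points lie in a common $Q_k$, and (10) follows.

*(i) ⇒ (iii).* On $\mathbb R^2\times\mathbb R$ define
$$f(y,s)=\sup_{k\ge1}\{\varphi_k(y)-ks\},\qquad h(y,s)=s,$$
and take $K=\mathbb R_+$ and $g=\delta_{-\mathbb R_+}$. The function $f$ is convex and lower semicontinuous. It equals $+\infty$ for $s<0$, and $f(y,0)=\frac12|y|^2$. Hence $F(y,s)=\frac12|y|^2+\delta_{\{0\}}(s)$, and $D$ consists of the functions
$$w(y,s)=\langle p,y\rangle+\mu s-\rho,\qquad\mu\in\mathbb R,\quad\rho\ge\tfrac12|p|^2 .$$
Such a function belongs to $C$ if and only if $w-\lambda h\le f$ for some $\lambda\ge0$. If $(p,\rho)$ is not exceptional, take $k$ from (10) and $\lambda=\max\{0,\mu+k\}$. This gives $w\in C$.

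Suppose that $(p,\rho)$ is exceptional and $w-\lambda h\le f$. Setting $y=p$ and $c=\lambda-\mu$, we obtain
$$\inf_k\{d_k(p)+ks\}\le cs\qquad\text{for all }s>0 .$$
The terms with $k\ge c+1$ are at least $(c+1)s$. So are the finitely many remaining terms when $s$ is small, because $d_k(p)>0$. This is a contradiction.

Thus $D\setminus C$ consists exactly of the functions $w$ with $(p,\rho)$ exceptional. For these, $F(0)-w(0)=\frac12|p|^2$. By (2) and (9), $T(0)=T$.

*(i) ⇒ (iv).* Define $L:\ell^2\to\ell^2$ by $Lz=(z_i/i)_{i\ge1}$. This operator is self-adjoint and injective, and its range is a proper dense subspace. On $X=\mathbb R^2\times\ell^2$ put
$$f(y,z)=\sup_{k\ge1}\Big\{\varphi_k(y)+\frac{\|z\|}k\Big\},\qquad h(y,z)=Lz,$$
and take $K=\{0\}$ and $g=\delta_{\{0\}}$. The function $f$ is real-valued, convex and bounded above on bounded sets, so it is continuous. We have $F(y,z)=\frac12|y|^2+\delta_{\{0\}}(z)$, and $D$ consists of the functions
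$$w(y,z)=\langle p,y\rangle+\langle\mu,z\rangle-\rho,\qquad\mu\in\ell^2,\quad\rho\ge\tfrac12|p|^2 .$$
Such a function belongs to $C$ if and only if $w-\lambda h\le f$ for some $\lambda\in\ell^2$. If $(p,\rho)$ is not exceptional, take $k$ from (10) and choose $\lambda$ with $\|\mu-L\lambda\|\le1/k$. This gives $w\in C$.

Suppose that $(p,\rho)$ is exceptional and $w-\lambda h\le f$. Setting $y=p$, we obtain
$$\langle\mu-L\lambda,z\rangle\le\sup_k\Big\{\frac{\|z\|}k-d_k(p)\Big\}\qquad\text{for all }z\in\ell^2 .$$
For each $j$, the right side is at most $\|z\|/j$ whenever $\|z\|\le\min_{k\le j}d_k(p)$, and this minimum is positive. Hence $\|\mu-L\lambda\|\le1/j$ for all $j$, so $\mu$ lies in the range of $L$.

Therefore every element of $D\setminus C$ has an exceptional pair $(p,\rho)$. Every exceptional pair occurs, as we see by choosing $\mu$ outside the range of $L$. Again (2) and (9) give $T(0)=T$. ∎

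**Remark 3** In the classes (iii) and (iv), a tolerance set need not be Borel. Formula (1) can also fail at a point for one prescribed tolerance and hold there for all others. So, in these classes, no fixed proper subset of $[0,\infty)$ suffices to test $(RC)$ at one point.

## 5 Conclusions

We have determined the possible sets of tolerances for which the ε-subdifferential formula for $f+g\circ h$ holds at a given point. Under the finite-dimensional hypothesis $(H)$ they are exactly the empty set and the intervals in (6). If the feasible set is also bounded, two instances of the formula at one point are equivalent to the closedness condition of Boţ, Hodrea and Wanka. Under the standing assumptions alone, in separable normed spaces, the possible sets are exactly the complements of the analytic subsets of $[0,\infty)$. All of them appear as soon as either finite dimension or the assumption on the objective is removed from $(H)$.
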